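# SHARP CONDITIONS ON THE WEIGHTS FOR ASYMPTOTIC NORMALITY OF THE LEAST WEIGHTED SQUARES ESTIMATOR

Claude

*Autonomous unpublished manuscript*

We study the least weighted squares estimator in linear regression with i.i.d. observations, square integrable regressors and independent errors. The error density is continuous, symmetric, strictly unimodal and Lipschitz near zero. The weight function $w$ is nonincreasing and vanishes near one, but may be unbounded. We prove that the estimator is $\sqrt n$-consistent if and only if $\int_0^1\alpha^2w(\alpha)^2\,d\alpha<\infty$, and that it is then asymptotically normal. In the location model with $w(\alpha)$ of exact order $\alpha^{-\gamma}$ at zero, *all* roots of the normal equation share this behaviour if and only if $\gamma\le1$. The sufficiency extends to bounded regressors that do not put too much mass on a hyperplane. The most B-robust and most V-robust weights have $\gamma=1$, so both are covered. The errors need not have any moments.

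*Keywords:* robust regression, least weighted squares, unbounded weights, normal equations, asymptotic normality

*AMS Subject Classification:* 62F35, 62F12, 62J05

## 1. INTRODUCTION

We work with the linear model
$$Y_i=X_i^T\beta_0+Z_i,\qquad i=1,\dots,n. \tag{1.1}$$
The pairs $(X_i,Z_i)$ are independent copies of $(X,Z)$, the vector $X\in\mathbb R^p$ is independent of $Z$, and $p$ is fixed. The case $p=1$, $X\equiv1$ is the *location model*.

Put $r_i(\beta)=Y_i-X_i^T\beta$, and let $\rho_1(\beta)\le\dots\le\rho_n(\beta)$ be the ordered absolute residuals. The *least weighted squares* (LWS) estimator of Víšek [11] minimizes
$$M(\beta)=\sum_{h=1}^n a_h\,\rho_h(\beta)^2. \tag{1.2}$$
The weights $a_h$ depend on $n$ and come from a nonincreasing function $w$. We only require that, for large $n$ and a constant $C_0$,
$$w(\tfrac1n)\le a_1\le C_0\,w(\tfrac1n),\qquad w(\tfrac hn)\le a_h\le w(\tfrac{h-1}n)\quad(h\ge2). \tag{1.3}$$
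This allows $a_h=w(h/n)$ and, for bounded $w$, the customary $a_h=w((h-1)/n)$. An indicator function $w$ gives least trimmed squares [7, 14].

Mašíček [6, Theorem 1] considered the location model with bounded $w$ and errors of finite variance. He proved that every sequence of roots of the normal equation is $\sqrt n$-consistent, and that it is asymptotically normal when $w$ is a step function. He also derived the most B-robust and most V-robust weight functions. Both grow like $1/\alpha$ at zero, so his theorem applies to neither, and he suggested approximating them.

Later work treated regression. Víšek [12, 13] obtained consistency and $\sqrt n$-consistency under heteroscedasticity, and Čížek [2] obtained asymptotic normality, allowing data-dependent weights. To our knowledge, these results all require bounded weight functions. Related nonconvex rank criteria were studied by Hössjer [5] and, for bounded scores, by Tu, Wu, Zhang and Zhou [9].

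We keep the i.i.d. setting and the symmetric unimodal errors of [6], and ask how fast $w$ may grow. The estimator and the full set of roots have different thresholds. For the location model, under conditions A1 and A2 below and with $w(\alpha)\asymp\alpha^{-\gamma}$ as $\alpha\to0$, our results read as follows.

| Exponent | LWS estimator | Roots of the normal equation |
|---|---|---|
| $0\le\gamma\le1$ | asymptotically normal | all asymptotically equivalent to the estimator |
| $1<\gamma<3/2$ | asymptotically normal | not all consistent |
| $\gamma\ge3/2$ | not $\sqrt n$-consistent, if the density is Lipschitz near zero | not all consistent |

Section 2 introduces the normal equations. Section 3 states the two main theorems, for regression and general $w$. Section 4 concerns inconsistent roots, and Section 5 treats the optimal weights. The theorems are proved in Section 6, using standard tools listed in the Appendix.

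## 2. NORMAL EQUATIONS

A *ranking at $\beta$* is a permutation $(R_1,\dots,R_n)$ such that $|r_i(\beta)|=\rho_{R_i}(\beta)$ for all $i$. Put
$$N(\beta)=\sum_{i=1}^n a_{R_i}X_i\,r_i(\beta). \tag{2.1}$$
We call $\beta$ a *root* if $N(\beta)=0$ for at least one ranking at $\beta$. All bounds below hold simultaneously for all rankings.

**Lemma 1.**

(a) $M$ attains its minimum, and every local minimizer is a root.

(b) $M(\beta+t)-M(\beta)=-2\int_0^1t^TN(\beta+st)\,ds$.

(c) Let $p=1$, $a_1>0$ and $X_i\ne0$ for all $i$. If $N(\beta)>0$, then $M$ has a local minimizer in $(\beta,\infty)$.

(d) If $Z$ has a density, then almost surely there is no $\beta$ at which $p+2$ absolute residuals coincide.

*Proof.* Since the $a_h$ are nonincreasing, $M$ is the minimum over permutations $\pi$ of the nonnegative quadratics $\sum_i a_{\pi(i)}r_i(\beta)^2$. Each of these attains its infimum. The quadratic belonging to a ranking at $\beta$ touches $M$ from above at $\beta$. This gives (a). It also identifies the derivative of $M$ along a segment wherever that derivative exists, which gives (b).

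In (c), $M$ takes values below $M(\beta)$ just to the right of $\beta$, and it tends to infinity at $+\infty$.

In (d), a coincidence would put $p+2$ of the errors in one of finitely many subspaces of dimension at most $p+1$ determined by the regressors. This has probability zero. □

As in [6], we decompose $M$ and $N$ into trimmed sums. Put $\Delta a_h=a_h-a_{h+1}\ge0$, with $a_{n+1}=0$. Then
$$M=\sum_h\Delta a_h\,Q_h,\qquad N=\sum_h\Delta a_h\,L_h,\qquad\text{where}\quad Q_h=\sum_{j\le h}\rho_j^2,\quad L_h=\sum_{i:\,R_i\le h}X_ir_i. \tag{2.2}$$

## 3. ASYMPTOTIC PROPERTIES OF LWS FOR GENERAL REGRESSION

We use the following conditions.

**A1:** The function $w:(0,1]\to[0,\infty)$ is nonincreasing, $\bar\alpha:=\sup\{\alpha:w(\alpha)>0\}$ lies in $(0,1)$, and (1.3) holds.

**A2:** The error $Z$ has a continuous symmetric density $f$ that is strictly decreasing on $[0,\infty)$. For some $\Lambda$ and all $z$, $f(0)-f(z)\le\Lambda|z|$.

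**A3:** $\mathsf E|X|^2<\infty$, and $\Sigma=\mathsf EXX^T$ is positive definite.

**A4:** $\sup_{v\ne0}\mathsf P(X^Tv=0)<\bar\alpha$.

Conditions A1 and A2 are weaker than their counterparts in [6]. Conditions A3 and A4 hold automatically in the location model.

Let $G$ be the distribution function of $|Z|$, and let $q=G^{-1}$. Define
$$\psi(z)=z\,w(G(|z|)),\qquad \sigma^2=\mathsf E\psi(Z)^2,\qquad B=2\int_0^\infty\psi\,d(-f),$$
with $\psi(0)=0$. For absolutely continuous $f$ we have $B=-\int\psi f'$.

Since $q(\alpha)\asymp\alpha$ on $(0,\bar\alpha]$, the variance $\sigma^2$ is finite exactly when
$$\int_0^1\alpha^2w(\alpha)^2\,d\alpha<\infty. \tag{3.1}$$
In that case $0<B<\infty$, as shown after (6.3), and we put
$$T_n=\frac1{nB}\,\Sigma^{-1}\sum_{i=1}^nX_i\psi(Z_i).$$
By the central limit theorem, $\sqrt n\,T_n\to_D\mathcal N(0,\sigma^2B^{-2}\Sigma^{-1})$. For a random set $\mathcal S_n\subset\mathbb R^p$, consider the property
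$$\sup_{\beta\in\mathcal S_n}\sqrt n\,|\beta-\beta_0-T_n|\to_P0. \tag{3.2}$$
It implies that $\sqrt n(\hat\beta_n-\beta_0)$ has this normal limit for every choice of $\hat\beta_n\in\mathcal S_n$.

**Theorem 1.** Assume A1–A3, and let $\mathcal M_n$ be the set of global minimizers of $M$.

(a) If (3.1) holds, then $\mathcal M_n$ satisfies (3.2).

(b) If (3.1) fails and $f$ is Lipschitz in a neighbourhood of zero, then
$$\inf_{\beta\in\mathcal M_n}\sqrt n\,|\beta-\beta_0|\to_P\infty.$$

To control all roots we need a stronger condition. With $W(\alpha)=\int_\alpha^1w$, it reads
$$\sqrt{W(\alpha)}-\sqrt{W(\alpha\log(1/\alpha))}\to0\qquad(\alpha\to0). \tag{3.3}$$
Every integrable $w$ satisfies (3.3). So does every $w\asymp\alpha^{-1}\log^\kappa(1/\alpha)$ with $0\le\kappa<1$. Indeed, writing $s=\log(1/\alpha)$, the difference in (3.3) is then $O(s^{(\kappa-1)/2}\log s)$.

**Theorem 2.** Assume A1–A4.

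(a) Let $X$ be bounded and $w(\alpha)=O(\alpha^{-\gamma})$ for some $\gamma<3/2$. Then for every $K>0$ the set of roots with $|\beta-\beta_0|\le K$ satisfies (3.2).

(b) Suppose that $X$ is bounded and (3.3) holds, or that $w$ is bounded. Then (3.1) holds, and the set of all roots in $\mathbb R^p$ satisfies (3.2).

Theorem 2(b) contains Theorem 1 of [6].

## 4. INCONSISTENT ROOTS

We do not claim that (3.3) is necessary. However, neither the power $1$ of $1/\alpha$ nor, in regression, the threshold $1$ for the logarithmic exponent $\kappa$ can be raised.

**Theorem 3.** Assume A1.

(a) Suppose that, for some $\gamma>1$ and $C$, we have $w(h\alpha)\le Ch^{-\gamma}w(\alpha)$ for all small $\alpha$ and all $1\le h\le1/\alpha$. This holds, for example, if $w\asymp\alpha^{-\gamma}$ at zero. In the location model with any density satisfying A2, there are $n_j\to\infty$ and $t_j\to\infty$ such that, at sample size $n_j$,
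$$\liminf_{j\to\infty}\mathsf P(M\text{ has a local minimizer larger than }\beta_0+t_j)>0.$$

(b) Let $w\asymp\alpha^{-1}\log^\kappa(1/\alpha)$ at zero, with $\kappa>1$. There is a model with $p=1$ and bounded $X$, satisfying A2–A4, in which for every $K$
$$\mathsf P(M\text{ has a local minimizer with }|\beta-\beta_0|>K)\to1.$$

By Lemma 1(a), these local minimizers are roots.

## 5. OPTIMAL WEIGHTS

Fix $\bar\alpha$ and put $r=q(\bar\alpha)$. Starting from the optimal redescending M-estimators of [4], Mašíček [6] obtained the most B-robust and most V-robust weight functions for location:
$$w_1(\alpha)=\frac{I\{\alpha<\bar\alpha\}}{q(\alpha)},\qquad w_3(\alpha)=\frac{\tanh[C_{\bar\alpha}(r-q(\alpha))]}{q(\alpha)}\,I\{\alpha<\bar\alpha\},$$
where $C_{\bar\alpha}>0$. Both are nonincreasing and of exact order $1/\alpha$ at zero. Theorems 1 and 2 therefore give the following.

**Corollary.** Let $w=w_1$ or $w=w_3$, with weights as in (1.3). Under A2 and A3 the LWS estimator satisfies (3.2). If in addition $X$ is bounded and A4 holds, so does the set of all roots.

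For $w_1$ we have $\psi(z)=\operatorname{sign}(z)I\{|z|<r\}$. Hence, in the location model under A2, every sequence of roots satisfies
$$\sqrt n(\hat\beta_n-\beta_0)\to_D\mathcal N\Big(0,\ \frac{\bar\alpha}{4(f(0)-f(r))^2}\Big).$$
The optimal influence functions are thus attained by the optimal weights themselves, with no approximation.

## 6. PROOFS

We take $\beta_0=0$ and write $t$ for $\beta$. Fix $\alpha^*\in(\bar\alpha,1)$. For large $n$ we have $a_h=0$ when $h>\alpha^*n$, so **ranks $h$ always range over $1\le h\le\alpha^*n$**.

The letters $c,C$ denote positive constants that may change from line to line. "With high probability" (w.h.p.) means with probability tending to one, and outer probability is used where necessary. For a function $\varphi$ of $(X,Z)$, let $P\varphi$ be its mean, $P_n\varphi$ its sample mean, and $\mathbb G_n\varphi=\sqrt n(P_n-P)\varphi$. Put
$$m=\lceil\log^{12}n\rceil,\qquad s_h=\frac{\max(h,m)}n,\qquad q_h=q(h/n),\qquad \omega(s)=\sqrt s\,\log^3(e/s).$$
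Conditions A1–A3 are in force throughout. They imply that $q$ is Lipschitz on compact subsets of $[0,1)$ and that $\max_i|X_i|=o_p(\sqrt n)$.

### 6.1. Preliminary bounds

For $u,y\ge0$ we have
$$\Gamma(u,y):=G(u)-\mathsf P(|Z-y|\le u)=\int_0^y[f(u-v)-f(u+v)]\,dv,$$
$$\ell(u,y):=\mathsf E\,(y-Z)I\{|Z-y|\le u\}=\int_0^uv\,[f(y-v)-f(y+v)]\,dv.$$
As functions of $y\in\mathbb R$, $\Gamma$ is even and $\ell$ is odd. Both integrands are positive when $u,y,v>0$.

If $y\le u$, the first integrand is at most $2\Lambda u$. If $y>u$, then $\Gamma(u,y)\le2u(f(0)-f(u+y))$. In both cases $\Gamma(u,y)\le4\Lambda uy$. Consequently
$$0\le\ell(u,y)\le u\,\Gamma(y,u)\le4\Lambda u^2y. \tag{6.1}$$

Define
$$F_t(u)=\mathsf P(|Z-X^Tt|\le u),\qquad \varphi_{t,u}=X(Z-X^Tt)\,I\{|Z-X^Tt|\le u\}.$$
Then $G(u)-F_t(u)=\mathsf E\,\Gamma(u,X^Tt)$ and $P\varphi_{t,u}=-\mathsf E\,X\ell(u,X^Tt)$, so
$$0\le G(u)-F_t(u)\le Cu|t|,\qquad |P\varphi_{t,u}|\le Cu^2|t|. \tag{6.2}$$
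The derivative $\partial_y\ell(u,y)=\mathsf P(|Z-y|\le u)-u[f(y+u)+f(y-u)]$ is bounded and uniformly continuous for bounded $u$. By dominated convergence, as $t\to0$ and uniformly for bounded $u$,
$$P\varphi_{t,u}=-\lambda(u)\Sigma t+o(|t|),\qquad \lambda(u):=G(u)-2uf(u)=2\int_0^uz\,d(-f)(z). \tag{6.3}$$

Let $\delta_\tau=\sup\{\alpha:w(\alpha)>\tau\}$, with $\sup\emptyset=0$. Then $\delta_\tau\to0$ as $\tau\to\infty$. Since $0<\lambda(u)\le2\Lambda u^2$ for $u>0$, Fubini's theorem gives
$$0<B=\int_0^\infty\lambda(q(\delta_\tau))\,d\tau\le C\int_0^1\alpha\,w(\alpha)\,d\alpha.$$
The right side is finite under (3.1).

**Lemma 2.** Let $\mathcal F$ be a VC class of functions bounded by one. There are random variables $\xi_n\ge1$ with $\xi_n=O_p(1)$ such that
$$|\mathbb G_n\varphi|\le\xi_n\,\omega(s)\qquad\text{whenever }\varphi\in\mathcal F,\quad P\varphi^2\le s,\quad 1/n\le s\le1.$$
In particular, w.h.p. $|P_n\varphi-P\varphi|\le s/10$ for all such $\varphi$ and $s$ with $s\ge m/n$.

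*Proof.* Let $V_j=\sup\{|\mathbb G_n\varphi|:P\varphi^2\le2^{-j}\}$ for $1\le2^j\le n$. Lemma A1(b) gives $\mathsf EV_j/\omega(2^{-j})\le C(1+j)^{-2}$. Since $\omega(2^{-j})\le\sqrt2\,\omega(s)$ for $2^{-j-1}<s\le2^{-j}$, we may take $\xi_n=1+\sqrt2\sum_jV_j/\omega(2^{-j})$. For the last claim, note that $\omega(s)/(s\sqrt n)\le C\log^{-3}n$ when $s\ge m/n$. □

We apply Lemma 2 to finitely many classes and use a common $\xi_n$. By Lemma 1(d), the number of absolute residuals not exceeding $\rho_h(t)$ lies between $h$ and $h+p$. Hence
$$|L_h(t)-nP_n\varphi_{t,\rho_h(t)}|\le p\,\rho_h(t)\max_i|X_i|. \tag{6.4}$$

**Lemma 3.** W.h.p., for all $h$ and all $t\in\mathbb R^p$,
$$F_t(\rho_h(t))\le2s_h,\qquad |F_t(\rho_h(t))-h/n|\le C\xi_n\,\omega(s_h)/\sqrt n. \tag{6.5}$$
For fixed $K$, w.h.p., for all $h$ and all $|t|\le K$,
$$\rho_h(t)\le Cs_h,\qquad |\rho_h(t)-q_h|\le C\big(\xi_n\,\omega(s_h)/\sqrt n+s_h|t|\big). \tag{6.6}$$

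*Proof.* Apply Lemma 2 to the indicators of the sets $\{|Z-X^Tt|\le u\}$. If $s=F_t(\rho_h(t))$ exceeds $s_h$, then $0.9s\le(h+p)/n$, so $s\le2s_h$. Lemma 2 at the level $\min(2s_h,1)$ now gives the rest of (6.5).

Choose $U$ with $\mathsf P(|Z|+K|X|\le U)>\alpha^*$. W.h.p. $\rho_h(t)\le U$ for all $h$ and $|t|\le K$. Since $f$ is positive, $F_t(u)\ge cu$ for $u\le U$ and $|t|\le K$. This gives the first bound in (6.6). The second follows from $|\rho_h-q_h|\le C|G(\rho_h)-h/n|$, (6.2) and (6.5). □

### 6.2. Bounded part and excess part of the weights

For $\tau\ge1$ put
$$b_h=\min(a_h,\tau),\qquad e_h=a_h-b_h.$$
Both sequences are nonincreasing. Write accordingly $M=M^b+M^e$ and $N=N^b+N^e$. Let $\psi_\tau$ and $B_\tau$ correspond to the weight function $\min(w,\tau)$.

Approximating square integrable scores by bounded ones is a classical device in rank theory [3]. Here the error of the approximation has to be controlled uniformly in $t$, for a criterion that is not convex.

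**Lemma 4.** Fix $\tau$ and let $\eta_n\to0$. Uniformly in $|t|\le\eta_n$,
$$N^b(t)=\sum_iX_i\psi_\tau(Z_i)-nB_\tau\Sigma t+o_p(\sqrt n+n|t|), \tag{6.7}$$
$$M^b(t)-M^b(0)=nB_\tau\,t^T\Sigma t-2t^T\sum_iX_i\psi_\tau(Z_i)+o_p(1+n|t|^2). \tag{6.8}$$

*Proof.* By (6.6), $\rho_h(t)-q_h=o_p(1)$ uniformly in $h$ and $|t|\le\eta_n$. For fixed $U$, the coordinates of $\varphi_{t,u}$ with $u\le U$ form a VC class with envelope $U|X|$. For $u,u'\le U$,
$$P|\varphi_{t,u}-\varphi_{0,u'}|^2\le C\,\mathsf E\big[|X|^2\min(1,|X^Tt|+|u-u'|)\big],$$
which tends to zero with $|t|+|u-u'|$. Asymptotic equicontinuity (Lemma A1(a)), (6.3) and (6.4) give, uniformly in $h$ and $t$,
$$L_h(t)=\sum_iX_iZ_iI\{|Z_i|\le q_h\}-n\lambda(q_h)\Sigma t+o_p(\sqrt n+n|t|).$$

Multiply by $\Delta b_h$ and sum, noting that $\sum_h\Delta b_h\le\tau$. The functions
$$z\sum_h\Delta b_h\,I\{|z|\le q_h\}=z\,b_{\lceil nG(|z|)\rceil}$$
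are odd and uniformly bounded. They converge to $\psi_\tau(z)$ outside a countable set. By a variance computation, replacing them by $\psi_\tau$ in the first term costs $o_p(\sqrt n)$. Since $d(-f)$ has no atoms, we also have $\sum_h\Delta b_h\lambda(q_h)\to B_\tau$. This proves (6.7), and (6.8) follows by Lemma 1(b). □

Call a family $\zeta_{n,\tau}$ *negligible* if $\lim_{\tau\to\infty}\limsup_n\mathsf P(|\zeta_{n,\tau}|>\varepsilon)=0$ for every $\varepsilon>0$. Under (3.1), dominated convergence shows that
$$B-B_\tau\quad\text{and}\quad n^{-1/2}\sum_iX_i(\psi-\psi_\tau)(Z_i)\quad\text{are negligible.} \tag{6.9}$$

**Lemma 5.**

(a) Under (3.1), the quantities
$$\frac{M^e(0)}n\qquad\text{and}\qquad\sup_{|t|\le1}\frac{|M^e(t)-M^e(0)|}{1+n|t|^2}$$
are negligible.

(b) If $X$ is bounded and $w=O(\alpha^{-\gamma})$ with $\gamma<3/2$, then $\sup_{|t|\le K}|N^e(t)|/(\sqrt n+n|t|)$ is negligible for every $K$.

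*Proof.* The constants in this proof do not depend on $\tau$. Put $S_\nu=\sum_h\Delta e_h\,s_h^\nu$, and note that $e_h=0$ for $h>n\delta_\tau+1$. If $w=O(\alpha^{-\gamma})$ and $\nu>\gamma$, summation by parts gives
$$S_\nu\le Cn^\gamma(m/n)^\nu+\frac Cn\sum_{h\le n\delta_\tau+1}(h/n)^{\nu-1-\gamma}\le C\delta_\tau^{\nu-\gamma}+o(1).$$
So $S_\nu$ is negligible for every $\nu>\gamma$.

(b) The coordinates of $\varphi_{t,u}/(u\sup|X|)$, $u>0$, are bounded by one and have second moment at most $F_t(u)$. Fix $\nu\in(\gamma,3/2)$. By Lemmas 2 and 3, (6.2) and (6.4), w.h.p.
$$|L_h(t)|\le Cns_h^2|t|+C\xi_n\sqrt n\,s_h\,\omega(s_h)\le C\xi_n\,s_h^\nu\,(\sqrt n+n|t|).$$
The bound is trivial when $\rho_h(t)=0$. Multiplying by $\Delta e_h$ and summing proves (b).

(a) By monotonicity, $\alpha^3w(\alpha)^2\le3\int_0^\alpha s^2w(s)^2\,ds$. Hence $w=O(\alpha^{-3/2})$, and $S_\nu$ is negligible for $\nu>3/2$. By (6.6), w.h.p. $M^e(0)\le CnS_3$, which is the first claim.

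For the second claim we compare $M^e$ with a sum of independent terms. Let $k=\#\{i:|r_i(t)|\le q_h\}$. Then
$$\sum_i\min(r_i^2,q_h^2)-(n-h)q_h^2=Q_k+(h-k)q_h^2.$$
This differs from $Q_h$ by $|k-h|$ terms $|\rho_j^2-q_h^2|$, each at most $|\rho_h^2-q_h^2|$. Lemma 2 and (6.2) give
$$|k-h|\le\xi_n\sqrt n\,\omega(s_h)+Cns_h|t|.$$
Together with (6.6), this yields, w.h.p. for all $h$ and $|t|\le1$,
$$|k-h|\,|\rho_h^2-q_h^2|\le Cs_h\big(\xi_n^2\,\omega(s_h)^2+ns_h^2|t|^2\big)\le C\xi_n^2\,s_h^{7/4}(1+n|t|^2).$$
Put $\Phi(z)=\sum_h\Delta e_h\min(z^2,q_h^2)$ and $\Phi_t=\Phi(Z-X^Tt)-\Phi(Z)$. Summing over $h$, at $t$ and at $0$, we obtain
$$|M^e(t)-M^e(0)-nP_n\Phi_t|\le C\xi_n^2\,S_{7/4}\,(1+n|t|^2). \tag{6.10}$$

Since $\partial_y\mathsf E\min((Z-y)^2,u^2)=2\ell(u,y)$, the bound (6.1) gives
$$0\le P\Phi_t\le CS_2|t|^2. \tag{6.11}$$

It remains to bound $\mathbb G_n\Phi_t$. Almost everywhere, $\Phi'(z)=2z\,e_{\lceil nG(|z|)\rceil}$. By (1.3),
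$$\int\Phi'(z)^2\,dz\le\frac Cn\sum_he_h^2\,(h/n)^2\le C\int_0^{\delta_\tau+1/n}\alpha^2w(\alpha)^2\,d\alpha=:\epsilon_{n,\tau}^2,$$
and $\epsilon_{n,\tau}$ is negligible by (3.1).

Let $\Phi^*$ be the Hardy–Littlewood maximal function of $\Phi'$. The class $\{\Phi_t:|t|\le s\}$ has the envelope $2s|X|\Phi^*(Z)$. By independence, the boundedness of $f$ and Lemma A2, the $L^2$ norm of this envelope is at most $Cs\,\epsilon_{n,\tau}$. As $\Phi(z)$ is nondecreasing in $|z|$, the VC index of the class is bounded in terms of $p$ alone. Lemma A1(a) gives
$$\mathsf E\sup_{|t|\le s}|\mathbb G_n\Phi_t|\le Cs\,\epsilon_{n,\tau}.$$
Using this with $s=2^j/\sqrt n$, $j\ge0$, we get
$$\mathsf E\sup_t\frac{\sqrt n\,|\mathbb G_n\Phi_t|}{1+n|t|^2}\le C\epsilon_{n,\tau}\sum_{j\ge0}2^{-j}.$$
Together with (6.10) and (6.11), this proves (a). □

### 6.3. The estimator

**Proof of Theorem 1(a).** We first prove consistency. By (6.2) and (6.5), $\rho_h(t)\ge q_h-o_p(1)$ uniformly in $h$ and $t\in\mathbb R^p$. By (6.6), $\rho_h(0)=q_h+o_p(1)$ uniformly in $h$.

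Fix $\eta>0$. By A3 and the Paley–Zygmund inequality, $\mathsf P(|X^Tv|\ge c)\ge c$ for all unit vectors $v$. Hence
$$G(u)-F_t(u)\ge c\,\Gamma(u,c\eta)\ge c'>0\qquad\text{for }|t|\ge\eta,\quad q(\bar\alpha/4)\le u\le q(\alpha^*).$$
With (6.5), this shows that w.h.p. $\rho_h(t)\ge q_h+c$ for all $|t|\ge\eta$ and $\bar\alpha/3\le h/n\le2\bar\alpha/3$. For these ranks, $b_h\ge\min(1,w(2\bar\alpha/3))>0$. Therefore
$$\inf_{|t|\ge\eta}M(t)-M(0)\ge cn-o_p(n)-M^e(0),$$
with $c$ independent of $\tau$. By Lemma 5(a), the left side is positive w.h.p. So there is a sequence $\eta_n\to0$, with $\sqrt n\,\eta_n\to\infty$, such that w.h.p. $\mathcal M_n\subset\{|t|\le\eta_n\}$.

Now combine (6.8), (6.9) and Lemma 5(a), and let $\tau\to\infty$. Uniformly in $|t|\le\eta_n$,
$$M(t)-M(0)=nB\big[(t-T_n)^T\Sigma(t-T_n)-T_n^T\Sigma T_n\big]+o_p(1+n|t|^2).$$
For $t\in\mathcal M_n$ we have $M(t)\le M(T_n)$. Since $\sqrt n\,T_n=O_p(1)$, it follows that
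$$n|t-T_n|^2\le o_p(1)\,(1+n|t-T_n|^2)$$
uniformly on $\mathcal M_n$. This is (3.2). □

**Proof of Theorem 1(b).** We construct two modifications of the sample that barely change its distribution. One shifts the criterion, and the other adds a steep linear function to it.

Fix $K>0$, an integer $J\ge2$ and $\varepsilon>0$. Put $D(s)=M(s/\sqrt n)$, with parts $D^b$ and $D^e$. Let $\pi_n$ be the probability that $D$ has a global minimizer in $\{|s|\le K\}$. It suffices to prove
$$\limsup_n\pi_n\le1/J+9\varepsilon. \tag{6.12}$$

Let $\varsigma_i$ be the sign of the first coordinate of $X_i$. By A3, $\mu:=\mathsf E\,\varsigma_1X_1\ne0$. Put
$$\theta_j=-j(2K+1)\,\mu/|\mu|\quad(1\le j\le J),\qquad K'=K+J(2K+1).$$
Let "osc" denote the supremum minus the infimum over $|s|\le K'$. We use two facts.

* If two laws of one observation have $\chi^2$-divergence at most $a/n$, the laws of the samples are within $(e^a-1)^{1/2}$ in total variation.
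* If $\delta_\tau<G(\delta/4)$, then w.h.p. at least $n\delta_\tau+1$ errors lie in $[-\delta/4,\delta/4]$. As $\max_i|X_i|=o_p(\sqrt n)$, w.h.p. only observations with $|Z_i|\le\delta/2$ then contribute to $D^e$ on any given bounded set.

*Rotation.* If $Z_i\in[-\delta,\delta)$, replace it by $Z_i-X_i^T\theta_j/\sqrt n$, reduced modulo $2\delta$ to $[-\delta,\delta)$. Leave the other errors unchanged.

For small $\delta$, the $2\delta$-periodic extension of $f|_{[-\delta,\delta]}$ is Lipschitz, because $f(-\delta)=f(\delta)$. Its Lipschitz constant stays bounded as $\delta\to0$. The $\chi^2$-divergence for one observation is therefore at most $C\delta|\theta_j|^2/n$. Fix $\delta$ so small that, for every $j$, the rotation changes the law of the sample by at most $\varepsilon$ in total variation.

Let $D^*$ be the criterion of the rotated sample, and choose $\tau$ with $\delta_\tau<G(\delta/4)$. W.h.p. the errors with $|Z_i|\le\delta/2$ are simply translated, while the others remain at least $\delta/3$ in absolute value. Hence w.h.p. $D^{*e}(s-\theta_j)=D^e(s)$ for all $|s|\le K'$.

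By (6.8), there is a constant $R$ such that, for large $n$, $D^b$ varies by at most $R/2$ on $\{|s|\le2K'\}$ with probability at least $1-\varepsilon$. The same holds for $D^{*b}$ with probability at least $1-2\varepsilon$. So for large $n$,
$$\mathsf P\big(\operatorname{osc}[D^*(s-\theta_j)-D(s)]\le R\big)\ge1-4\varepsilon. \tag{6.13}$$

*Sign changes.* Put $A=(R+2)/|\mu|$. For $\delta'>0$ let
$$k(z)=|\psi(z)|\,I\{|z|\ge\delta'\},\qquad v=\mathsf E\,k(Z)^2.$$
The function $k$ is bounded. Because (3.1) fails, $v\to\infty$ as $\delta'\to0$.

Independently for each $i$ with $\varsigma_iZ_i<0$, replace $Z_i$ by $-Z_i$ with probability $jAk(Z_i)/(v\sqrt n)$. This multiplies the conditional density of the error by
$$1+\varsigma_i\operatorname{sign}(z)\,jAk(z)/(v\sqrt n),$$
so the $\chi^2$-divergence is at most $J^2A^2/(vn)$. Fix $\delta'$ so small that the law of the sample changes by at most $\varepsilon$ in total variation.

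Let $D'$ be the new criterion. Choose a new $\tau\ge w(G(\delta'))$ with $\delta_\tau<G(\delta'/4)$. W.h.p. $D'^e=D^e$ on $\{|s|\le K'\}$. The vector $n^{-1/2}\sum_iX_i\psi_\tau(Z_i)$ increases by
$$2n^{-1/2}\sum_{i\text{ changed}}\varsigma_iX_i\,k(Z_i),$$
which has mean $jA\mu$ and variance $O(n^{-1/2})$. Apply (6.8) to both samples, using the total variation bound for the modified one. For large $n$,
$$\mathsf P\big(\operatorname{osc}[D'(s)-D(s)+2jA\mu^Ts]\le1\big)\ge1-2\varepsilon. \tag{6.14}$$

*Conclusion.* For each $j$, start from the same original sample, change signs, and then rotate. Call the resulting criterion $D_j$. The law of this sample is within $2\varepsilon$ of the original law. Applied to the sample with changed signs, (6.13) holds with $5\varepsilon$ in place of $4\varepsilon$.

Let $\mathcal E_j$ be the event that $D_j$ has a global minimizer in $\{|s|\le K\}$ and
$$\operatorname{osc}[D_j(s-\theta_j)-D(s)+2jA\mu^Ts]\le R+1.$$
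By the above, $\mathsf P(\mathcal E_j)\ge\pi_n-9\varepsilon$. On $\mathcal E_j$ there is a point $u_j$ with $|u_j-\theta_j|\le K$ such that
$$D(u_j)-2jA\mu^Tu_j\le D(s)-2jA\mu^Ts+R+1\qquad\text{for all }|s|\le K'.$$
Suppose that $\mathcal E_i$ and $\mathcal E_j$ both occur, with $i>j$. Add the inequality for $j$ at $s=u_i$ to the inequality for $i$ at $s=u_j$. This gives
$$(i-j)A\,\mu^T(u_j-u_i)\le R+1.$$
But $\mu^T(u_j-u_i)\ge|\mu|$ and $A|\mu|=R+2$, a contradiction. So the events $\mathcal E_1,\dots,\mathcal E_J$ are disjoint, and (6.12) follows. □

### 6.4. All roots

For $t\ne0$ put
$$x=\frac{X^Tt}{|t|},\qquad y=x-\frac Z{|t|},\qquad g_h=\frac{\rho_h(t)}{|t|},$$
and let $x_i,y_i$ be the sample values of $x,y$. Define
$$H_h(t)=\sum_{i:\,R_i\le h}x_iy_i=-\frac{t^TL_h(t)}{|t|^2}.$$
At a root $t\ne0$ we have $\sum_h\Delta a_hH_h(t)=0$. Using A4, fix $\alpha'$ and $\alpha_*$ with
$$\sup_{v\neq0}\mathsf P(X^Tv=0)<\alpha'<\alpha_*<\bar\alpha.$$

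**Lemma 6.** Assume A4 and fix $\eta>0$. Uniformly in $h$ and $|t|\ge\eta$, we have $H_h(t)\ge-o_p(n)$. Moreover, there is $c>0$ such that w.h.p. $H_h(t)\ge cn$ for all $|t|\ge\eta$ and $h\ge\alpha_*n$.

*Proof.* Since $|y|\le|X|+|Z|/\eta$, there is $U\ge1$ such that w.h.p. $g_h\le U$ for all $h$ and $|t|\ge\eta$. The functions $xy\,I\{|y|\le g\}$ with $g\le U$ form a VC class with envelope $U|X|$. Their means are
$$\mathcal J(t,g)=|t|^{-2}\,\mathsf E\big[X^Tt\ \ell(g|t|,X^Tt)\big]\ge0.$$
By Lemma A1(a) and (6.4), $H_h(t)=n\mathcal J(t,g_h)+o_p(n)$ uniformly. This gives the first claim.

By (6.5), it remains to show that $\mathcal J$ is bounded away from zero on the set where $|t|\ge\eta$, $g\le U$ and $\mathsf P(|y|\le g)\ge\alpha'$. Suppose that $\mathcal J\to0$ along a sequence in this set.

If a subsequence converges to some $(t,g)$, then $g>0$ because $f$ is bounded. Then $\mathcal J(t,g)>0$, which contradicts the continuity of $\mathcal J$.

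Otherwise we may assume $|t|\to\infty$ and $t/|t|\to v$. Then $x$ and $y$ both tend to $X^Tv$. By dominated convergence,
$$\mathcal J=\mathsf E\big[(X^Tv)^2I\{|y|\le g\}\big]+o(1)\ge\varepsilon^2\big(\alpha'-\mathsf P(|X^Tv|\le\varepsilon)\big)+o(1).$$
The main term is positive for small $\varepsilon$, again a contradiction. □

**Proof of Theorem 2(a), and of 2(b) for bounded $w$.** By Lemma 6, uniformly in $|t|\ge\eta$,
$$-t^TN^b(t)/|t|^2=\sum_h\Delta b_hH_h(t)\ge cn\,b_{\lceil\alpha_*n\rceil}-o_p(n).$$
Here $b_{\lceil\alpha_*n\rceil}$ is bounded away from zero, uniformly in $\tau\ge1$ and large $n$.

In case (a), Lemma 5(b) now shows that w.h.p. there is no root with $\eta\le|t|\le K$. If $w$ is bounded, then $N=N^b$ for large $\tau$, so w.h.p. there is no root with $|t|\ge\eta$. In both cases the roots under consideration lie w.h.p. in a ball $|t|\le\eta_n$ with $\eta_n\to0$.

On this ball, (6.7), (6.9) and, in case (a), Lemma 5(b) give
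$$N(t)=nB\Sigma(T_n-t)+o_p(\sqrt n+n|t|)$$
uniformly. Setting $N(t)=0$ yields (3.2). □

**Proof of Theorem 2(b) for bounded $X$ under (3.3).**

*Step 1: the weights.* The function $V(s)=W(e^{-s})^{1/2}$ is nondecreasing, and (3.3) says that $V(s)-V(s-\log s)\to0$. Hence $V(s)=O(s)$. By iteration, $V(s)-V(s-k\log s)\to0$ for every fixed $k$.

In particular,
$$w(\alpha)\le2W(\alpha/2)/\alpha=O(\alpha^{-1}\log^2(1/\alpha)).$$
So (3.1) holds and part (a) applies. It remains to exclude roots with $|t|\ge1$.

Put $m'=\lceil\log^{22}n\rceil$, $W_n=W(m'/n)$ and $I_n=n^{-1}\sum_{h<m}a_h$. By (1.3),
$$\sum_{h\le k}a_h\le Cn\,\big[W(\tfrac1{2n})-W(\tfrac kn)\big]\qquad(1\le k\le n).$$
Also, $W(\tfrac1{2n})^{1/2}-W_n^{1/2}\to0$, and $W_n$ is bounded away from zero. It follows that
$$\sum_hh\,\Delta a_h=\sum_ha_h=O(n\log^2n),\qquad I_n^2/W_n\to0. \tag{6.15}$$
Summation by parts also gives
$$\sum_{h<m}h\,\Delta a_h\le nI_n,\qquad \sum_{h\ge m'}h\,\Delta a_h\ge\sum_{h\ge m'}a_h\ge nW_n. \tag{6.16}$$

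*Step 2: lower bounds for $H_h$.* Take $\eta=1$, let $U$ be as in the proof of Lemma 6, and write $g=g_m$. We claim that w.h.p., for all $|t|\ge1$,
$$H_h\ge-Cgh\qquad\text{for }h<m, \tag{6.17}$$
$$H_h\ge-C\xi_n\,h\log^{-3}n\qquad\text{for }h\ge m, \tag{6.18}$$
$$H_h\ge g^2h/4\qquad\text{for }h\ge m',\ \text{provided }g\ge\log^{-3}n. \tag{6.19}$$

Bound (6.17) holds because $x$ is bounded. For (6.18), apply Lemma 2 to a constant multiple of the functions $xy\,I\{|y|\le u\}$, $u\le U$, whose means are nonnegative. With (6.4) and (6.5), this gives $H_h\ge-C\xi_n\sqrt h\,\log^3n$. Since $\sqrt h\le h\log^{-6}n$ for $h\ge m$, (6.18) follows.

For (6.19), first fix $t$ and a number $g\in(0,U]$, and consider the set
$$E_{t,g}=\{|y|\le U,\ xy<g^2/2\}.$$
We show that
$$\mathsf P(E_{t,g})\le(2U/g)\,\mathsf P(|y|\le g). \tag{6.20}$$
Condition on $x$. By symmetry we may assume $x\ge0$. The variable $z=Z/|t|=x-y$ is symmetric and unimodal.

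If $x<g/2$, then conditionally
$$\mathsf P(|y|\le U)\le\mathsf P(|z|\le U)\le\frac{2U}g\,\mathsf P(|z|\le g/2)\le\frac{2U}g\,\mathsf P(|y|\le g).$$
If $x\ge g/2$, then $E_{t,g}\subset\{-U\le y<g\}$, and conditionally
$$\mathsf P(-U\le y\le0)=\mathsf P(x\le z\le x+U)\le\frac Ug\,\mathsf P(-g\le y\le0).$$
Adding $\mathsf P(0<y<g)$ completes the proof of (6.20).

Now let $g=g_m\ge\log^{-3}n$. By (6.5), the right side of (6.20) is at most $4Um/(gn)$. The sets $E_{t,g}$ form a VC class. By Lemma 2, w.h.p. and for all such $t$, at most $Cm/g$ observations lie in $E_{t,g}$.

Each of these observations has $x_iy_i\ge-C$. Every other observation of rank at most $h$ has $x_iy_i\ge g^2/2$. Thus
$$H_h\ge g^2h/2-Cm/g.$$
Since $m/g^3=O(\log^{21}n)=o(m')$, this proves (6.19).

*Step 3: summation.* If $g<\log^{-3}n$, use Lemma 6 for $h\ge\alpha_*n$, and (6.17) or (6.18) for the other ranks. By (6.15),
$$n^{-1}\sum_h\Delta a_hH_h\ge c-O_p(1/\log n).$$

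If $g\ge\log^{-3}n$, use (6.17) or (6.18) for $h<m'$, and (6.19) for $m'\le h<\alpha_*n$. For $h\ge\alpha_*n$, use the average of (6.19) and the bound in Lemma 6. By (6.15) and (6.16),
$$n^{-1}\sum_h\Delta a_hH_h\ge c+\tfrac18g^2W_n-CgI_n-o_p(1)\ge c-2C^2I_n^2/W_n-o_p(1)=c-o_p(1).$$

Both bounds are uniform in $|t|\ge1$. Hence w.h.p. there is no root in this region. □

### 6.5. Construction of inconsistent roots

By Lemma 1(c), it suffices to find a distant point $t>0$ with $N(t)>0$.

**Proof of Theorem 3(a).** The assumption and (1.3) give $a_h\le Ch^{-\gamma}a_1$. Fix $0<\varepsilon<\gamma-1$. We choose $t$ by a record argument of the kind used for Pólya peaks.

Define $z_j\ge0$ by $f(z_j)=2^{-j}f(0)$, and put $d_j=z_{j+1}-z_j$. Since $\sum_jd_j=\infty$, the sequence $2^{\varepsilon j}d_j$ is unbounded. So there are infinitely many $j$ such that
$$d_i\le2^{\varepsilon(j-i)}d_j\qquad\text{for all }i\le j.$$
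For such $j$, put $d=d_j$, $t=z_j+d/2$ and $n=\lceil1/(d\,f(z_j))\rceil$. Then $t\to\infty$. Also $n\to\infty$, because $d\,f(z_j)\le2\mathsf P(Z\ge z_j)$. The choice of $j$ gives
$$t-z_{j-l}\le C\,2^{\varepsilon l}d\qquad(0\le l\le j). \tag{6.21}$$

Let $I=[t-d/2,\,t+d/2]$ and $I'=[t+d/4,\,t+d/2]$. For large $j$ we have $n\mathsf P(Z\in I)\le2$ and $n\mathsf P(Z\in I')\ge1/8$. For a fixed $k\ge1$, let $\mathcal E$ be the event that exactly $k$ errors lie in $I$ and all of them lie in $I'$. Then
$$\liminf\mathsf P(\mathcal E)\ge8^{-k}e^{-2}/k!.$$
On $\mathcal E$ the $k$ residuals of smallest absolute value are at least $d/4$, so
$$N(t)\ge a_1d/4-\sum_{h>k}a_h\,\rho_h(t). \tag{6.22}$$

Condition on $\mathcal E$. The other $n-k$ errors are then i.i.d. with the law of $Z$ given $Z\notin I$. For $h>k$, choose $l$ with $4h\le2^l<8h$. There are two cases.

* Suppose $l\le j$ and $z_{j-l}\ge d$. The interval $[z_{j-l}-d,\,z_{j-l}]$ is disjoint from $I$ and has probability at least $2^l\,d\,f(z_j)\ge4h/n$. For $n\ge2k$, the number of errors in it is binomial with mean at least $2h$. By Chernoff's bound, this number is below $h$ with probability at most $e^{-h/4}$. Outside that event, (6.21) gives $\rho_h(t)\le Ch^\varepsilon d$.
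* Otherwise, (6.21) gives $t\le Ch^\varepsilon d$. With conditional probability tending to one, at least $\alpha^*n$ errors lie in $[-t,t]$. Then $\rho_h(t)\le2t\le Ch^\varepsilon d$ for all such $h$ at once.

The constants do not depend on $k$. So, with conditional probability at least $1-\sum_{h>k}e^{-h/4}-o(1)$, (6.22) gives
$$N(t)\ge a_1d\,\Big(\frac14-C\sum_{h>k}h^{\varepsilon-\gamma}\Big).$$
For a sufficiently large fixed $k$, this bound is positive and the conditional probability eventually exceeds $1/2$. □

**Proof of Theorem 3(b).** Choose $\theta$ with $(\kappa+1)/2<\theta<\kappa$. Let $X_i=\log^{-\theta}(e/U_i)$, where the $U_i$ are uniform on $(0,1)$. Let $Z$ be symmetric with $\mathsf P(|Z|>z)=1/\log(e+z)$. Then $0<X<1$, and A2–A4 hold.

The uniform order statistics satisfy $\max_hnU_{(h)}/h=O_p(1)$. Hence $X_{(h)}\le O_p(1)\log^{-\theta}(en/h)$ uniformly in $h$. Since $2\theta-\kappa>1$,
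$$\sum_ha_hX_{(h)}^2\le O_p(n)\sum_hh^{-1}\log^{\kappa-2\theta}(en/h)=O_p(n). \tag{6.23}$$

Let $j$ be the index of the largest $|Z_i|$. By symmetry we may suppose $Z_j>0$. Put
$$t_0=Z_j/X_j,\qquad x_*=(2\log n)^{-\theta},\qquad t=(1-x_*/4)\,t_0.$$
Then $t\to_P\infty$, and w.h.p. $\min_iX_i\ge x_*$.

The variables $1/\log(e+|Z_i|)$ are uniform. So the gap between the two largest values of $\log(e+|Z_i|)$, divided by $n$, converges in distribution to a positive random variable. Thus w.h.p. $|Z_i|\le t_0/n$ for all $i\ne j$. It follows that
$$r_j(t)=X_jt_0x_*/4,\qquad X_it_0/2\le|r_i(t)|\le2X_it_0\quad(i\ne j).$$
So observation $j$ has rank one, $\rho_h(t)\le2t_0X_{(h)}$ for all $h$, and $X_i|r_i(t)|\le2r_i(t)^2/t_0$ for $i\ne j$. Therefore
$$N(t)/t_0\ge a_1X_j^2x_*/4-8\sum_ha_hX_{(h)}^2.$$
Here $X_j$ has the law of $X$, and $a_1x_*/n\ge c\log^{\kappa-\theta}n\to\infty$. By (6.23), $N(t)>0$ w.h.p. □

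## APPENDIX

A *VC class* of functions is a class whose subgraphs form a Vapnik–Chervonenkis class of sets. A class has this property if its subgraphs are Boolean combinations of a bounded number of polynomial inequalities of bounded degree. The property is preserved under composition with a monotone function and under addition of a fixed function, with a bound on the index that does not depend on those functions [10, Lemmas 2.6.15, 2.6.17 and 2.6.18].

These rules cover all classes used above. The classes are jointly Borel in the observation and a Euclidean parameter, so the usual measurability requirements are met.

**Lemma A1.** Let $\mathcal F$ be such a VC class. The constants below depend only on its index.

(a) If $\mathcal F$ has an envelope $F$ with $PF^2<\infty$, then
$$\mathsf E\sup_{\varphi\in\mathcal F}|\mathbb G_n\varphi|\le C(PF^2)^{1/2}.$$
Moreover, $\mathbb G_n$ is asymptotically equicontinuous on $\mathcal F$ with respect to the $L^2(P)$ distance.

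(b) If $|\varphi|\le1$ and $P\varphi^2\le s\le1$ for all $\varphi\in\mathcal F$, then
$$\mathsf E\sup_{\varphi\in\mathcal F}|\mathbb G_n\varphi|\le C\Big(\sqrt{s\log(e/s)}+n^{-1/2}\log(e/s)\Big).$$

Part (a) follows from [10, Theorems 2.5.2, 2.6.7 and 2.14.1], and part (b) from [1, Corollary 5.1].

**Lemma A2.** For $g\in L^2(\mathbb R)$, the maximal function $g^*(z)=\sup_{y>0}(2y)^{-1}\int_{z-y}^{z+y}|g|$ satisfies $\|g^*\|_2\le C\|g\|_2$, with an absolute constant $C$.

This is the Hardy–Littlewood inequality [8, Chapter I, Theorem 1].
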